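\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\bar\theta}
\newcommand{\qb}{\bar q}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\one}{\mathbf{1}}

\title{Multi-agent Bayesian Learning with Slowly Adapting Strategies: Convergence to Complete Information Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Amin and Ozdaglar showed that players who adjust their strategies to a public Bayesian belief about a payoff parameter converge to a self-confirming fixed point. Such a point need not be an equilibrium of the true game. We strengthen their theorem for smooth games and vanishing stepsizes. From almost every initial state, an interior limit must satisfy one more condition: an explicit matrix, which describes the feedback between strategies and beliefs, is nilpotent. This condition often forces the limit to be a complete information Nash equilibrium, although no player explores. It does so for best-response learning in Cournot and public good games, and in every smooth strongly concave game if the players' relative speeds vary enough. We make no identifiability or genericity assumption on the game. The proof rests on a ping-pong lemma for nonlinear shears that allows neutral directions. Examples show that the conclusion can fail with unit stepsizes, with nilpotent feedback, and on the boundary.
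\end{abstract}

\noindent\textbf{\textit{Keywords---}} Bayesian learning, Learning in games, Incomplete learning, Noise-induced instability

\section{Problem Setup}\label{sec:model}

We work in the model of Wu, Amin and Ozdaglar \cite{WAO20}. Each player $i$ in a finite set $I$ has a compact convex strategy set $Q_i\subset\R^{d_i}$ with nonempty interior. Let $Q=\prod_iQ_i\subset\R^d$. Payoffs depend on a parameter in a finite set $S$, whose true value $s^*$ is unknown. Under parameter $s$ and profile $q$, the random payoff vector $y\in\R^I$ has mean $u^s(q)=(u_i^s(q))_{i\in I}$ and density $\phi^s(y|q)$. The observation may also be a statistic that determines the payoffs, such as a market price. In that case $\phi^s$ is the density of that statistic.

The state in step $k$ is a pair $(\theta^k,q^k)\in\Delta(S)\times Q$. The initial belief $\theta^1$ has full support.

\medskip
\noindent\textbf{Belief update.} After the outcome of $q^k$ is observed, the public belief becomes
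\[
\theta^{k+1}(s)=\frac{\theta^k(s)\phi^s(y^k|q^k)}{\sum_{s'\in S}\theta^k(s')\phi^{s'}(y^k|q^k)}.
\]

\noindent\textbf{Strategy update.} Player $i$ then moves toward a preferred strategy, with a deterministic stepsize $a_i^k\in[0,1]$:
\[
q_i^{k+1}=(1-a_i^k)q_i^k+a_i^kF_i(\theta^{k+1},q^k).
\]
The map $F:\Delta(S)\times Q\to Q$ is continuous. Let $\EQ(\theta)$ be the set of Nash equilibria of the game with payoffs $\sum_s\theta(s)u^s$. There are two cases of interest.
\begin{enumerate}
\item \emph{Equilibrium update:} $F(\theta,q)=g(\theta)\in\EQ(\theta)$.
\item \emph{Best-response update:} $F_i(\theta,q)=h_i(\theta,q_{-i})$ is a best response to $q_{-i}$ under $\theta$.
\end{enumerate}

Write $[\theta]$ for the support of $\theta$. Write $S^*(q)$ for the set of parameters that give the observation the same distribution as $s^*$ does at $q$. A state $(\tb,\qb)$ is a \emph{fixed point} if
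\begin{equation}\label{eq:fp}
[\tb]\subseteq S^*(\qb)\qquad\text{and}\qquad\qb\in\EQ(\tb).
\end{equation}
A \emph{complete information equilibrium} is a Nash equilibrium of the game with payoffs $u^{s^*}$.

\section{Our Contributions and Related Literature}

The main theorem of \cite{WAO20} (Theorem 1 there) says that under the equilibrium update the state converges almost surely to a solution of \eqref{eq:fp}. Theorem 3 there is the counterpart for best responses, and \cite{WAO21,WAO22} treat further update rules. These results do not say which solutions of \eqref{eq:fp} are reached. To obtain a complete information equilibrium, they assume that the parameter is identified at equilibrium, or that $[\tb]\subseteq S^*(q)$ for all $q$ near $\qb$. Both conditions fail in the Cournot example of \cite{WAO20}. For such cases these papers propose exploration.

\textbf{[Convergence]} We add a third equation to \eqref{eq:fp}. With vanishing stepsizes, and from almost every initial state, the feedback matrix at a smooth interior limit is almost surely nilpotent (Theorem \ref{thm:main}). The result covers both updates, asynchronous stepsizes, and non-isolated fixed points. Compared with \cite{WAO20}, we assume smooth payoff distributions and nonsingular strategy updates, and we exclude a null set of initial states. Vanishing stepsizes are a new requirement for the equilibrium update only, since \cite{WAO20} already imposes them for best responses.

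\textbf{[Complete information equilibrium]} Payoff maximization moves a strategy in a direction in which the surviving parameters predict different payoffs. We use this to show that nilpotence often implies the first-order conditions of the true game (Theorem \ref{thm:nash}). In the Cournot example of \cite{WAO20}, unit stepsizes lead to the wrong equilibrium with positive probability. With stepsizes $1/k$ this probability is zero, unless the initial output is exactly the uninformative one (Example \ref{ex:cournot}).

\textbf{[Comparison with results on incomplete learning]} Learning from endogenous data can stop short of the truth \cite{Rot74,McL84,EK88}. When actions respond to beliefs at once, uninformative beliefs can attract the process. Smith and S{\o}rensen \cite{SS00} showed this for social learning, and Harrison, Keskin and Zeevi \cite{HKZ12} for myopic pricing. Kaji, Kandori and Yamamoto \cite{KKY26} recently proved that learning generically fails in a Gaussian regression whose regressor is a smooth function of the current posterior. Their response coefficient is a scalar relative of our feedback matrix. Their parameter set is continuous and their actions have no inertia, so the two models are not nested. Known remedies constrain the policy \cite{HKZ12} or add exogenous payoff shocks \cite{Wan21}. In our setting the incorrect fixed points are still present, but they are not reached. For other refinements of the limits of Bayesian learning, see \cite{FLS21,Jin26}.

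\textbf{[Method]} Standard nonconvergence theorems for stochastic approximation \cite{Pem90} need noise that does not vanish at the fixed point. Here it does vanish. The mechanism is instead that of a weakly damped oscillator with multiplicative noise. Positive Lyapunov exponents for such linear systems go back to Furstenberg \cite{Fur63} and Pinsky and Wihstutz \cite{PW88}, and the comparison of smoothing by noise with weak volume contraction appears in \cite{BBP22}. We follow Furstenberg in looking for an $L^2$ spectral gap. We obtain it from two transverse shears, as in the expanders of Margulis and of Gabber and Galil \cite{Mar73,GG81}. The new step is Lemma \ref{lem:pingpong}, which keeps the gap under nonlinear perturbations and in the presence of neutral directions. Its proof uses a width of sets along a cone, in the spirit of \cite{ACP05}.

Section \ref{sec:main} states and proves the convergence theorem. Section \ref{sec:nash} derives convergence to complete information equilibrium and gives examples.

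\section{Learning with Vanishing Stepsizes}\label{sec:main}

\subsection{Convergence}

We make three assumptions.

\medskip
\noindent\textbf{(B1)} \emph{Payoff distributions. For each $q$, the distributions $\phi^s(\cdot|q)$, $s\in S$, are mutually absolutely continuous. Under each $s$, the mean $u^s$ is $C^1$ in the interior of $Q$, and the second moment of each $y_i$ is finite and continuous in $q$. There are i.i.d.\ shocks $\xi^k$ such that, in step $k$, the payoff vector is $Y(q^k,\xi^k)$ and the log-likelihood ratio $\log(\phi^s/\phi^{s^*})$ of the observation is $\Lambda_s(q^k,\xi^k)$. Both $Y$ and $\Lambda_s$ are continuous in $q$, and $\E\|\Lambda_s(\cdot,\xi)\|^2_{C^{d+2}(B)}<\infty$ for every closed ball $B$ in the interior of $Q$.}

\smallskip
\noindent\textbf{(B2)} \emph{Stepsizes. We have $a_i^k=\alpha_kw_i^k$, where $\alpha_k$ is nonincreasing and tends to $0$, $w^k\in[0,1]^I$, and $\sum_ka_i^k=\infty$ for every $i$.}

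\smallskip
\noindent\textbf{(B3)} \emph{Nonsingularity. For each $k$ and each value of $\theta^{k+1}$, preimages of Lebesgue null sets under the map $q^k\mapsto q^{k+1}$ are null.}
\medskip

Assumption (B1) holds for Gaussian observations with smooth means and smooth positive definite covariances. Assumptions (A3)--(A4) of \cite{WAO20} imply (B2), with $w_i^k\ge\nu$ for some $\nu>0$. Assumption (B3) holds if $F$ is $\ell$-Lipschitz in $q$ and all $a_i^k<1/(1+\ell)$. For the equilibrium update it only asks that $a_i^k<1$.

The first definition describes the players' relative speeds. Call $K$ a \emph{record} if $k^{1.1}\alpha_k\le K^{1.1}\alpha_K$ for all $k\le K$. There are infinitely many records, because $\sum_k\alpha_k=\infty$. If $\alpha_k=ck^{-\gamma}$ with $0<\gamma\le1$, then every $K$ is a record.

\begin{definition}[Speed set]
A nonempty compact convex set $\W\subseteq[0,1]^I$ is a \emph{speed set} if some infinite set $\mathcal K$ of records has the following property. For each $\epsilon>0$ there is $m_0$ such that, for all $K\in\mathcal K$, the average of $w^k$ over any $m\ge m_0$ consecutive steps in $[K/2,K]$ is within $\epsilon$ of $\W$.
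\end{definition}

For instance, $[\nu,1]^I$ is a speed set if all $w_i^k\ge\nu$. The singleton $\{w\}$ is a speed set if $w^k\to w$, or if $w^k$ is periodic with mean $w$.

\begin{definition}[Feedback matrix]
A fixed point $(\tb,\qb)$ is \emph{smooth} if $\qb$ is interior and $F$ is $C^1$ near $(\tb,\qb)$. Let $\partial_sF$ be the derivative of $F$ with respect to $\theta$ in the direction $\delta_s-\theta$, where $\delta_s$ is the point mass at $s$. For $w,\lambda\in\R^I$, the \emph{feedback matrix} of a smooth fixed point is
\[
J(w,\lambda)=W\sum_{s\in S}\tb(s)\,\partial_sF(\tb,\qb)\,\nabla(\lambda\cdot u^s)(\qb)^{\top}\in\R^{d\times d},
\]
where the diagonal matrix $W$ multiplies player $i$'s coordinates by $w_i$.
\end{definition}

This matrix describes one round of feedback. A small displacement of the strategies makes the statistic $\lambda\cdot y$ informative. The belief then moves, and the players respond with a new displacement.

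\begin{theorem}\label{thm:main}
Assume (B1)--(B3), and let $\W$ be a speed set. For Lebesgue almost every initial state, the following hold with probability 1.
\begin{enumerate}
\item[(a)] The beliefs converge to some $\tb$ with $\tb(s^*)>0$. Under the equilibrium update, the strategies converge too. Under either update, if $q^k\to\qb$ then $(\tb,\qb)$ is a fixed point.
\item[(b)] If the state converges to a smooth fixed point, then there is $w\in\W$ such that, at this fixed point,
\begin{equation}\label{eq:nil}
J(w,\lambda)^d=0\qquad\text{for all }\lambda\in\R^I.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the conclusion of \cite{WAO20}, and part (b) is new. We include the standard short proof of (a), because we need inequality \eqref{eq:hell} later. Let $p=|S|-1$. We represent a belief with full support by its log-odds $x\in\R^p$, where $x_s=\log(\theta(s)/\theta(s^*))$ for $s\ne s^*$. The belief update is then
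\[
x^{k+1}=x^k+\Lambda(q^k,\xi^k).
\]
The Kullback--Leibler divergence and the squared Hellinger distance are
\[
D_s(q)=-\E\Lambda_s(q,\xi),\qquad H_s(q)=1-\E e^{\Lambda_s(q,\xi)/2}=\tfrac12\E\big(e^{\Lambda_s(q,\xi)/2}-1\big)^2.
\]

\begin{lemma}\label{lem:base}
Part (a) of Theorem \ref{thm:main} holds for every initial state. Moreover, there is an almost surely finite random variable $C_*$ such that
\begin{equation}\label{eq:hell}
x_s^k\le C_*-2\sum_{l<k}H_s(q^l)\qquad\text{for all $s$ and $k$.}
\end{equation}
\end{lemma}

\begin{proof}
Since $\E e^{\Lambda_s}=1$, each $e^{x_s^k}$ is a nonnegative martingale and has a finite limit. Hence $\theta^k\to\tb$ with $\tb(s^*)>0$. Since $(1-H)e^H\le1$, the process $\exp(x_s^k/2+\sum_{l<k}H_s(q^l))$ is a nonnegative supermartingale. It is therefore almost surely bounded, which gives \eqref{eq:hell}.

Under the equilibrium update, $q_i^k$ is a weighted average of $q_i^1,g_i(\theta^2),\dots,g_i(\theta^k)$. By (B2) the weight of each fixed initial segment tends to zero, so $q^k\to g(\tb)$.

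Suppose that $q^k\to\qb$. Continuity of $F$ and $\sum_ka_i^k=\infty$ give $F(\tb,\qb)=\qb$, so $\qb\in\EQ(\tb)$. If $\tb(s)>0$, then $H_s(q^k)\to0$ by \eqref{eq:hell}. Fatou's lemma gives $H_s(\qb)=0$, that is, $s\in S^*(\qb)$.
\end{proof}

\subsection{Instability}

Call a smooth fixed point with $\tb(s^*)>0$ \emph{responsive} if \eqref{eq:nil} fails for every $w\in\W$. Around such a point, define
\[
N_r=\Big\{(x,q):\ \big|e^{x_s}-\tb(s)/\tb(s^*)\big|<r\text{ for all }s\ne s^*,\ \ |q-\qb|<r\Big\}.
\]
This set is a product of intervals and a ball. Part (b) of the theorem will follow from the next statement. Its proof does not use that $F$ is an equilibrium or a best response.

\begin{proposition}\label{prop:escape}
Assume (B1)--(B2), and let $(\tb,\qb)$ be responsive. There is $r>0$ with the following property. If the state has a density in some step, and (B3) holds from that step on, then
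\[
\Pr\big((x^k,q^k)\in N_r\text{ for all large }k\big)=0.
\]
\end{proposition}

We follow the $L^2$ norm of the density of the trajectories that remain in $N_r$. A strategy update with stepsize of order $\alpha$ raises this norm by a factor of at most $e^{C\alpha}$. We show that belief updates lower it by a factor $e^{-c\alpha^{8/9}}$ per step on average. Lemmas \ref{lem:pingpong} and \ref{lem:shear} show that no density is almost invariant under two transverse shears. Lemmas \ref{lem:local}--\ref{lem:gap} find such shears in the learning dynamics.

For probability measures, write $\|\rho-\rho'\|=\sup_A|\rho(A)-\rho'(A)|$, and let $U_*\rho$ be the image of $\rho$ under a map $U$. A \emph{cone} is a set that contains a nonzero vector and is closed under multiplication by real scalars.

\begin{lemma}\label{lem:pingpong}
Let $\C_1,\C_2\subseteq\R^n$ be cones and let $U_1,U_2$ be homeomorphisms of $\R^n$. Suppose that, for $b\in\{1,2\}$, $t\in\{\pm1,\pm2\}$ and $\omega-\omega'\in\C_b$,
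\[
U_b^t\omega-U_b^t\omega'\in\C_{3-b}\qquad\text{and}\qquad|U_b^t\omega-U_b^t\omega'|\ge1000\,|\omega-\omega'|.
\]
Then every absolutely continuous probability measure $\rho$ satisfies $\max_b\|(U_b)_*\rho-\rho\|>1/25$.
\end{lemma}

\begin{proof}
\emph{Step 1: widths.} The content of a set is the infimum of $\sum_j\operatorname{diam}A_j$ over its countable covers $(A_j)$. Let $\wid_b(A)$ be the supremum of the contents of the sets $A'\subseteq A$ with $A'-A'\subseteq\C_b$. Then $\wid_b$ is monotone, countably subadditive, and finite on bounded sets. On a line, content equals outer length. Hence, by Fubini's theorem along a direction in $\C_b$, a Borel set of width zero is Lebesgue null.

Let $V=U_b^t$ with $t\in\{\pm1,\pm2\}$. If $A'-A'\subseteq\C_b$, then $VA'-VA'\subseteq\C_{3-b}$, and $V^{-1}$ is $10^{-3}$-Lipschitz on $VA'$. Therefore
\begin{equation}\label{eq:width}
\wid_b(V^{-1}A)\le10^{-3}\,\wid_{3-b}(A)\qquad\text{for all }A.
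\end{equation}

\emph{Step 2: levels.} Fix $b$, and fix numbers $\epsilon_l>0$, $l\in\mathbb Z$, with sum $1/100$. Let
\[
\upsilon_l=\sup_{A\text{ Borel}}\big\{\rho(A)-2^{-l}\wid_b(A)\big\}\in[0,1],
\]
and choose $A_l$ that attains this supremum up to $\epsilon_l$. Define $n_b(\omega)=\inf\{l:\omega\in A_l\}$.

Testing $\upsilon_{l+1}$ with $A_l$ gives $2^{-l-1}\wid_b(A_l)\le\upsilon_{l+1}-\upsilon_l+\epsilon_l$. Hence $\sum_l2^{-l}\wid_b(A_l)\le2.02$. Since $\{n_b\le l\}=\bigcup_{l'\le l}A_{l'}$, subadditivity gives
\begin{equation}\label{eq:lev1}
\sum_l2^{-l}\,\wid_b\{n_b\le l\}\le5.
\end{equation}
Testing $\upsilon_l$ with $A_l\cup A$ gives, for every Borel set $A$,
\begin{equation}\label{eq:lev2}
\rho(A\cap\{n_b>l\})\le\rho(A\setminus A_l)\le2^{-l}\wid_b(A)+\epsilon_l.
\end{equation}
By \eqref{eq:lev1}, the set $\{n_b=-\infty\}$ has width zero, so it is $\rho$-null. By \eqref{eq:lev2} with $A$ bounded and $l\to\infty$, the set $\{n_b=+\infty\}$ is also $\rho$-null.

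\emph{Step 3: ping-pong.} By symmetry we may assume that $X=\{n_1\ge n_2\}$ has $\rho(X)\ge1/2$. Let $V=U_1^t$ with $t\in\{\pm1,\pm2\}$. Using \eqref{eq:lev2}, \eqref{eq:width} and \eqref{eq:lev1} in turn,
\[
\rho\{n_2\circ V\le n_1\}=\sum_l\rho\big(\{n_1=l\}\cap V^{-1}\{n_2\le l\}\big)\le\sum_l\Big(\frac{2^{1-l}}{1000}\wid_2\{n_2\le l\}+\epsilon_{l-1}\Big)\le\frac1{50}.
\]
If $\omega$ and $V\omega$ both lie in $X$, then the inequalities $n_1(\omega)<n_2(V\omega)$ and $n_1(V\omega)<n_2(\omega)$ cannot both hold. Applying the last bound to $V$ and to $V^{-1}$, we get
\[
\rho(X\cap V^{-1}X)\le2/50+\|V_*\rho-\rho\|.
\]
Put $\beta=\|(U_1)_*\rho-\rho\|$. The masses of $X$, $U_1^{-1}X$ and $U_1^{-2}X$ add up to at least $3/2-3\beta$. The masses of their three pairwise intersections add up to at most $6/50+5\beta$. Hence $1\ge3/2-6/50-8\beta$, and so $\beta>1/25$.
\end{proof}

From now on, $\delta=10^{-5}$. If a map $V$ is only partially defined, an integral that contains $\varphi\circ V$ is taken over the domain of $V$.

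\begin{lemma}\label{lem:shear}
Let $G\in\R^{d\times p}$ and $Z\in\R^{p\times d}$ be such that $GZ$ is not nilpotent. There are $\kappa,\eta>0$ with the following property. On $\R^p\times\R^d$, put
\[
T(v,z)=(v,z+Gv),\qquad L(v,z)=(v+\kappa Zz,z).
\]
Let $\Phi,U,U'$ be maps on Borel subsets such that $\Phi-T$, $U-L$ and $U'-L$ are $\eta$-Lipschitz. Then, for all nonnegative $\varphi,\varphi'$ of unit $L^2$ norm,
\[
\min\Big\{\int\varphi\,(\varphi\circ U),\ \int\varphi\,(\varphi'\circ\Phi),\ \int\varphi'\,(\varphi'\circ U')\Big\}\le1-\delta.
\]
\end{lemma}

\begin{proof}
Let $J=GZ$. Write $\R^d=E_+\oplus E_0$, where both subspaces are $J$-invariant, $J$ is invertible on $E_+\ne\{0\}$, and $J$ is nilpotent on $E_0$. Choose $\mu>0$ and norms on these subspaces such that $|Jz_+|\ge\mu|z_+|$ and $|Jz_0|\le\frac\mu2|z_0|$. Choose $A>0$ with $|Zz|\le\frac{A\mu}2\max(|z_+|,|z_0|)$ for all $z$. Put $z^{(1)}=z$ and $z^{(2)}=z+Gv$, and define
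\[
\C_b=\big\{(v,z):\ |z_0^{(b)}|\le|z_+^{(b)}|,\ \ |v|\le A|z_+^{(b)}|\big\}.
\]
Let $L_1=L$ and $L_2=T^{-1}LT$. The map $L_b^t$ fixes $z^{(b)}$, adds $t\kappa Zz^{(b)}$ to $v$, and adds $\pm t\kappa Jz^{(b)}$ to $z^{(3-b)}$. The vectors of $\C_b$ with $|z_+^{(b)}|=1$ form a compact set that generates $\C_b$. Their images satisfy
\[
|z_+^{(3-b)}|\ge|t|\kappa\mu-C,\qquad|z_0^{(3-b)}|\le|t|\kappa\mu/2+C,\qquad|v|\le A|t|\kappa\mu/2+C,
\]
with $C$ independent of $\kappa$. Fix $\kappa$ so large that, for $t\in\{\pm1,\pm2\}$, these images lie in the interior of $\C_{3-b}$ and their Euclidean length grows by a factor of at least $2000$.

By Kirszbraun's theorem, we may extend $\Phi-T$, $U-L$ and $U'-L$ to the whole space with the same Lipschitz constant. This can only increase the three integrals. For small $\eta$ the extended maps are bi-Lipschitz homeomorphisms with Jacobian determinants $1+O(\eta)$. The maps $U_1=U$ and $U_2=\Phi^{-1}U'\Phi$ satisfy $\Lip(U_b^t-L_b^t)=O(\eta)$ for $|t|\le2$. Hence Lemma \ref{lem:pingpong} applies to them when $\eta$ is small.

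Suppose that all three integrals exceed $1-\delta$. Let $\rho$ and $\rho'$ have densities $\varphi^2$ and $\varphi'^2$. The measure $(\Phi^{-1})_*\rho'$ has density $(\varphi'\circ\Phi)^2|\det\nabla\Phi|$. For small $\eta$, its Hellinger affinity with $\rho$ is therefore at least $1-2\delta$. Probability measures with affinity $\varsigma$ are at distance at most $\sqrt{1-\varsigma^2}$, so $\|\Phi_*\rho-\rho'\|\le2\sqrt\delta<1/150$. The same bound holds for $\|U_*\rho-\rho\|$ and $\|U'_*\rho'-\rho'\|$. By the triangle inequality, $\|(U_b)_*\rho-\rho\|<1/50$ for both $b$. This contradicts Lemma \ref{lem:pingpong}.
\end{proof}

Now fix a responsive fixed point. Let $B$ be a closed ball centered at $\qb$ whose double lies in the interior of $Q$. We only consider radii $r$ so small that $N_r\subset\R^p\times B$, that $F$ is $C^1$ with bounded derivatives on the corresponding set of states $(\theta,q)$, and that $x_s$ is bounded on $N_r$ for $s\in[\tb]$. Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $r$, or on the quantities $\alpha$ and $K$ introduced later. The next lemma is proved in Appendix \ref{apx}.

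\begin{lemma}\label{lem:local}
On $B$, each $\sqrt{D_s}$ is Lipschitz and $H_s\ge cD_s^2$. For $s\in S^*(\qb)$ and $i\in I$,
\[
\operatorname{Cov}\big(Y_i(\qb,\xi),\nabla\Lambda_s(\qb,\xi)\big)=\nabla u_i^s(\qb)-\nabla u_i^{s^*}(\qb).
\]
\end{lemma}

For small $\alpha>0$ and a set $R\subseteq S\setminus[\tb]$, let
\[
\D=\big\{(x,q)\in N_r:\ e^{x_s}\le\alpha^2\text{ for }s\in R,\ \ D_s(q)\le\alpha^{1/3}\text{ for }s\notin R\big\}.
\]
In this region every false parameter is either almost excluded or almost indistinguishable from $s^*$.

A \emph{window} consists of $m=\lceil\alpha^{-5/9}\rceil$ consecutive steps $l=j,\dots,j+m-1$ with $\alpha\le\alpha_l\le3\alpha$. Its total stepsize $\tau=\sum_l\alpha_l$ is of order $\alpha^{4/9}$, and its mean speed is $\hat w=\tau^{-1}\sum_l\alpha_lw^l$. Given the shocks, let $\Phi$ map the state in step $j$ to the state in step $j+m$. The domain of $\Phi$ is the set of states whose trajectory lies in $\D$ in all steps $j,\dots,j+m$.

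We use the rescaled coordinates $v=\Sigma x$ and $z=q/\tau$, where $\Sigma$ multiplies the coordinates $s\in R$ by $\alpha$ and leaves the others unchanged. Let $G(w)$ be the $d\times p$ matrix with columns $\tb(s)W\partial_sF(\tb,\qb)$, $s\ne s^*$. Put $T_w(v,z)=(v,z+G(w)v)$.

\begin{lemma}\label{lem:window}
For small $r$ and $\alpha$, with probability at least $1-C\alpha^{1/9}$, the map $\Phi$ satisfies in rescaled coordinates
\[
\Lip(\Phi-T_{\hat w})\le\epsilon(r)+C\alpha^{1/18},
\]
where $\epsilon(r)\to0$ as $r\to0$.
\end{lemma}

\begin{proof}
Let $M_l(q)=\sum_{t=j}^{l-1}(\Lambda(q,\xi^t)+D(q))$. By (B1), this is a square integrable martingale in the Hilbert space $W^{d+2,2}(B)$, which embeds in $C^2(B)$. By Doob's inequality, $\max_{l\le j+m}\|M_l\|_{C^2(B)}\le\alpha^{-1/3}$ outside an event of probability at most $Cm\alpha^{2/3}\le C\alpha^{1/9}$. Assume that this bound holds.

Take two trajectories in $\D$ that are driven by the same shocks. Let $(v_l,z_l)$ be their difference in rescaled coordinates, and let $\Xi=\max_l(|v_l|+|z_l|)$.

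We have $\partial F/\partial x_s=\theta(s)\partial_sF$. On $N_r$, this is within $\epsilon(r)$ of its value at the fixed point. For $s\in R$ it is at most $C\alpha^2$ in norm wherever $e^{x_s}\le\alpha^2$. The constraints on $x$ define a convex set, so the mean value theorem gives
\begin{equation}\label{eq:zstep}
\Big|z_{l+1}-z_l-\frac{\alpha_l}\tau G(w^l)v_{l+1}\Big|\le\frac{\alpha_l}\tau\big(C\epsilon(r)+C\tau\big)\Xi.
\end{equation}
In particular, $\sum_l|z_{l+1}-z_l|\le C\Xi$.

For the beliefs, summation by parts gives, along each trajectory,
\begin{equation}\label{eq:abel}
x^l-x^j=M_l(q^l)-\sum_{t=j}^{l-1}\big[M_{t+1}(q^{t+1})-M_{t+1}(q^t)\big]-\sum_{t=j}^{l-1}D(q^t).
\end{equation}
We subtract this identity for the two trajectories. Use the formula
\[
M(q)-M(q')=\int_0^1\nabla M\big(q'+\varsigma(q-q')\big)(q-q')\,d\varsigma
\]
and the bound $|q^{t+1}-q^t|\le C\alpha_t$. The terms that contain $M$ then contribute at most
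\[
C\alpha^{-1/3}\tau\Big(\Xi+\sum_t|z_{t+1}-z_t|+\Xi\sum_t\alpha_t\Big)\le C\alpha^{1/9}\Xi.
\]
For $s\notin R$, Lemma \ref{lem:local} gives $|D_s(q)-D_s(q')|\le C\alpha^{1/6}|q-q'|$ on $\D$. So the last sum in \eqref{eq:abel} contributes at most $Cm\alpha^{1/6}\tau\Xi\le C\alpha^{1/18}\Xi$ to that coordinate. For $s\in R$, it contributes at most $C\alpha m\tau\Xi\le C\alpha^{8/9}\Xi$ after rescaling. Hence
\[
|v_l-v_j|\le C\alpha^{1/18}\Xi\qquad\text{for all }l.
\]
Insert this in \eqref{eq:zstep} and sum over $l$. For small $r$ and $\alpha$, we first obtain $\Xi\le C(|v_j|+|z_j|)$. We then obtain the claim, after multiplying $\epsilon(r)$ by a constant.
\end{proof}

The belief update acts on densities by the operator
\[
\PP\varphi(x,q)=\E\,\varphi(x-\Lambda(q,\xi),q).
\]
It is an average of isometries of $L^2$, so $\|\PP\|\le1$. Here and below, the norm of a function of $(x,q)$ is its $L^2$ norm.

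Next consider the strategy update in a step $l$ with $\alpha_l$ small. On $N_r$, it fixes $x$, and for fixed $x$ it multiplies distances in $q$ by at least $1-C\alpha_l$. It is therefore injective there, and
\begin{equation}\label{eq:vol}
\text{it multiplies the $L^2$ norm of a density supported in $N_r$ by at most }e^{C\alpha_l}.
\end{equation}

\begin{lemma}\label{lem:gap}
There are $r,\bar\alpha,\epsilon_0,c_0>0$ with the following property. Take any $\alpha\le\bar\alpha$, any $R\subseteq S\setminus[\tb]$, and any window with $\operatorname{dist}(\hat w,\W)\le\epsilon_0$. If $\varphi,\varphi'\ge0$ have unit norm and vanish outside $N_r$, then at least one of the following holds:
\[
\|\PP\varphi\|\le e^{-c_0\alpha^{8/9}},\qquad\|\PP\varphi'\|\le e^{-c_0\alpha^{8/9}},\qquad\E\int\varphi\,(\varphi'\circ\Phi)\le1-\delta/2.
\]
\end{lemma}

\begin{proof}
The set $\W$ is compact, there are finitely many sets $R$, and the argument below remains valid when $r$, $\bar\alpha$ and $c_0$ are decreased. So it suffices to treat one set $R$ and the windows with $\hat w$ near one point $w\in\W$. Choose $\lambda$ such that $J(w,\lambda)$ is not nilpotent.

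Let $X(\xi)$ be the $p\times d$ matrix with rows $\nabla\Lambda_s(\qb,\xi)^\top$ for $s\notin R$ and zero rows for $s\in R$. Put
\[
Z=\E\big[(\lambda\cdot Y(\qb,\xi))\,(X-\E X)\big].
\]
Lemma \ref{lem:local} and the identity $\sum_s\tb(s)\partial_sF(\tb,\qb)=0$ give $G(w)Z=J(w,\lambda)$. Let $\kappa$, $\eta$ and $L$ be given by Lemma \ref{lem:shear} for $G(w)$ and $Z$. We apply that lemma in rescaled coordinates. Its integrals are unchanged by a linear change of coordinates, once $\varphi$ and $\varphi'$ are renormalized.

\emph{The transport.} Call $\Phi$ good if $\Lip(\Phi-T_w)\le\eta$. By Lemma \ref{lem:window}, this has probability at least $1-\delta/4$ when $r$, $\alpha$ and $|\hat w-w|$ are small. For fixed shocks, the belief update is a bijection that preserves Lebesgue measure. So \eqref{eq:vol} gives $\int\varphi\,(\varphi'\circ\Phi)\le e^{C\tau}\le2$ for every realization of $\Phi$.

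\emph{The shear.} Let $n=\lceil\tau^{-2}\rceil$. With independent copies $\xi_t,\xi_t'$ of the shock, define
\[
\sigma(q)=\sum_{t=1}^n\big(\Lambda(q,\xi_t)-\Lambda(q,\xi_t')\big),\qquad U_\sigma(x,q)=(x+\sigma(q),q)\quad\text{for }|q-\qb|<r.
\]
Call $U_\sigma$ good if $\Lip(U_\sigma-L)\le\eta$. In rescaled coordinates, the only nonzero block of the derivative of $U_\sigma-L$ is $\tau\Sigma\nabla\sigma(q)-\kappa Z$.

As $\alpha\to0$, the matrix $\tau\sum_t(X(\xi_t)-X(\xi_t'))$ converges in law to a centered Gaussian. The support of this Gaussian is the smallest subspace that contains $X-\E X$ almost surely. That subspace contains $\kappa Z$. So there is $p_0>0$ such that, for small $\alpha$, the matrix is within $\eta/2$ of $\kappa Z$ with probability at least $2p_0$.

The Sobolev embedding also gives $\E\|\tau\sigma\|^2_{C^2(B)}\le C$. Hence there is a constant $C'$ such that $\|\tau\sigma\|_{C^2(B)}\le C'$ with probability at least $1-p_0$. When both events occur, $\tau\Sigma\nabla\sigma(q)-\kappa Z$ has norm at most $\eta/2+CC'(r+\alpha)$ for $|q-\qb|<r$. Thus, for small $r$ and $\alpha$, the map $U_\sigma$ is good with probability at least $p_0$.

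\emph{Conclusion.} If $\int\varphi\,(\varphi'\circ\Phi)\le1-\delta$ for every good $\Phi$, then the third inequality holds. Otherwise, Lemma \ref{lem:shear} shows that one of the two functions, say $\varphi$, satisfies $\int\varphi\,(\varphi\circ U_\sigma)\le1-\delta$ for every good $U_\sigma$. This integral is always at most $1$, because $U_\sigma$ preserves Lebesgue measure. We have $(\PP^*\PP)^n\varphi=\E[\varphi\circ U_\sigma]$. Jensen's inequality for the spectral measure of $\PP^*\PP$ now gives
\[
\|\PP\varphi\|^{2n}=\langle\varphi,\PP^*\PP\varphi\rangle^n\le\langle\varphi,(\PP^*\PP)^n\varphi\rangle\le1-p_0\delta.
\]
Since $n\le C\alpha^{-8/9}$, the first inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Take $r$ from Lemma \ref{lem:gap}. The belief update preserves absolute continuity, and so does the strategy update, by (B3) and Fubini's theorem. Fix a large step $k_0$ and a number $C_0$. Let $E_0$ be the event that the state in step $k_0$ lies in the set where its density is at most $C_0$. The density restricted to this set is in $L^2$. Let $E$ be the event that $E_0$ occurs and the state is in $N_r$ for all $k\ge k_0$. It suffices to show that $\Pr(E)=0$.

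\emph{Step 1: stepsizes.} Let $K\to\infty$ along the set $\mathcal K$ of records associated with $\W$, and put $\alpha=\alpha_K$. For $l\le K$ we have $\alpha\le\alpha_l\le\alpha(K/l)^{1.1}$. It follows that $\alpha\ge cK^{-1.1}$, that $\alpha_l\le3\alpha$ on $[K/2,K]$, and that $\alpha_l\le5\alpha$ on $[K/4,K]$. Also $\sum_{l\le K}\alpha_l^{8/9}\le45K\alpha^{8/9}$. Since $\alpha_l\to0$ and $\sum_l\alpha_l=\infty$, we obtain
\begin{equation}\label{eq:rec}
\sum_{l\le K}\alpha_l=o(K\alpha^{8/9}),\qquad K\alpha^{8/9}\ge cK^{1/45},\qquad m\le\alpha^{-5/6}=o(K).
\end{equation}

Consider a window in $[K/2,K]$. Because $\alpha_l$ is nonincreasing, $\hat w$ is a convex combination of the unweighted averages of $w^l$ over the initial segments of the window. The segments shorter than $m_0$ have total weight at most $3m_0/m$. As $\W$ is convex, $\operatorname{dist}(\hat w,\W)\le\epsilon_0$ for all such windows once $K$ is large.

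\emph{Step 2: a long stay in some region $\D$.} We work on $E$. Suppose that $D_s(q^l)>\alpha^{1/3}$ for some $l\in[K/2,K]$, and let $l_s$ be the first such step. The function $\sqrt{D_s}$ is Lipschitz, and the strategies move by at most $C\alpha$ per step in $[K/4,K]$. So $D_s\ge\alpha^{1/3}/4$ in the $\lfloor c\alpha^{-5/6}\rfloor$ steps before $l_s$. Lemma \ref{lem:local} then gives $\sum_{l<l_s}H_s(q^l)\ge c\alpha^{-1/6}$. By \eqref{eq:hell}, if $K$ is large enough, then $e^{x_s^k}\le\alpha^2$ for all $k\ge l_s$. In particular $s\notin[\tb]$.

Fix $p+1$ disjoint intervals of steps in $[K/2,K]$, each of length at least $cK$. One of them contains none of the steps $l_s$. Throughout that interval the state lies in $\D$, where $R$ is the set of parameters whose $l_s$ precedes the interval. Moreover $|x^k|=O(k)$, by the strong law of large numbers for $\sup_B|\Lambda(\cdot,\xi^k)|$.

For one of these intervals $[K_1,K_2]$ and a set $R\subseteq S\setminus[\tb]$, consider the following event: $E_0$ occurs, the state is in $N_r$ during $[k_0,K_1]$ and in $\D$ during $[K_1,K_2]$, and $|x^{K_2}|\le K^2$. For each $K$ there are at most $(p+1)2^p$ such events. Almost surely on $E$, one of them occurs for every large $K\in\mathcal K$. By Fatou's lemma, it suffices to show that their probabilities tend to zero.

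\emph{Step 3: decay of the density.} For $l\in[K_1,K_2]$, let $\varphi_l$ be the sub-probability density of the state in step $l$, on the event that $E_0$ occurs and the state is in $N_r$ during $[k_0,K_1]$ and in $\D$ during $[K_1,l]$. We may assume that no $\varphi_l$ vanishes. By \eqref{eq:vol}, there is a constant $C_1$ such that
\[
\|\varphi_{K_1}\|\le C\exp\Big(C\sum_{l\le K}\alpha_l\Big),\qquad\|\varphi_{l+1}\|\le e^{C_1\alpha}\|\PP\varphi_l\|.
\]
Hence the numbers $\zeta_l=C_1\alpha+\log(\|\varphi_l\|/\|\varphi_{l+1}\|)$ are nonnegative.

For $K_1\le j<K_2-m$, apply Lemma \ref{lem:gap} to the window that starts at $j$ and to the normalized functions $\varphi_j$ and $\varphi_{j+m}$. Since $\|\varphi_{j+m}\|^2=\E\int\varphi_j\,(\varphi_{j+m}\circ\Phi)$, the third alternative says that $\|\varphi_{j+m}\|\le(1-\delta/2)\|\varphi_j\|$. In each of the three cases,
\[
\zeta_j+\zeta_{j+m}+\frac1m\sum_{l=j}^{j+m-1}\zeta_l\ge\min\Big\{c_0\alpha^{8/9},\frac\delta{2m}\Big\}\ge c\alpha^{8/9}.
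\]
Summing over $j$ gives $3\sum_l\zeta_l\ge cK\alpha^{8/9}$. With \eqref{eq:rec}, this yields $\|\varphi_{K_2}\|\le C\exp(-cK^{1/45})$ for large $K$. By the Cauchy--Schwarz inequality, the event of Step 2 has probability at most $CK^p\exp(-cK^{1/45})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Lemma \ref{lem:base}. For each responsive fixed point, the set $N_r$ of Proposition \ref{prop:escape} consists of the full-support states in a relatively open neighborhood of that point in $\Delta(S)\times Q$. Countably many of these neighborhoods cover all responsive fixed points.

Draw the initial state uniformly from $\Delta(S)\times Q$. By Proposition \ref{prop:escape}, the probability that the state eventually remains in one of the chosen neighborhoods is zero. By Fubini's theorem, the same holds for almost every deterministic initial state. So the limit is almost surely not responsive, which is part (b).
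\end{proof}

\section{Convergence to Complete Information Equilibrium}\label{sec:nash}

We now use the fact that players maximize their payoffs. We add one assumption.

\medskip
\noindent\textbf{(B4)} \emph{Each $u_i^s$ is $C^2$ near $Q$, and its Hessian with respect to $q_i$ is negative definite.}
\medskip

Call the game a \emph{common signal game} if
\[
u_i^s(q)=b_i(q)f^s(q)-c_i(q)
\]
for some $C^1$ functions $b_i$, $f^s$ and $c_i$, with $b_i>0$ in the interior of $Q$. Here $f^s$ is an uncertain mean price or rate of return. This class contains Cournot games with any finite family of smooth demand curves, the public good game of \cite{WAO20}, teams, and all one-player problems.

\begin{theorem}\label{thm:nash}
Assume (B1)--(B4) and one of the following conditions.
\begin{enumerate}
\item[(i)] The game is a common signal game, players use the best-response update, and $w_i^k\ge\nu>0$ for all $i$ and $k$.
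\item[(ii)] The game is a Cournot game, $u_i^s(q)=q_i\pi^s(\sum_jq_j)-c_i(q_i)$ with $Q_i\subset[0,\infty)$, in which $(\pi^s)'<0$, $(\pi^s)'+q_i(\pi^s)''\le0$ and $c_i''\ge0$. Players use the equilibrium update with $a_i^k=\alpha_k$.
\item[(iii)] The vectors $w$ for which $\{w\}$ is a speed set span $\R^I$. Either players use the best-response update, or they use the equilibrium update and, for each $s$, the Jacobian of $(\nabla_iu_i^s)_{i\in I}$ has negative definite symmetric part.
\end{enumerate}
Then for almost every initial state the following holds with probability 1: if the strategies converge to an interior point, that point is a complete information equilibrium.
\end{theorem}

For best responses, condition (iii) places no restriction on the game. It holds, for example, if $\alpha_k=ck^{-\gamma}$ with $0<\gamma\le1$, and the players take turns at moving twice as fast as the others on the blocks $2^n\le k<2^{n+1}$.

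\begin{proof}
Let $(\tb,\qb)$ be the limit, with $\qb$ interior. Put $\gamma^s=(\nabla_iu_i^s(\qb))_{i\in I}\in\R^d$. Since $\qb\in\EQ(\tb)$, we have $\sum_s\tb(s)\gamma^s=0$. We show that $\gamma^s=0$ for every $s\in[\tb]$. As $s^*\in[\tb]$ and each $u_i^{s^*}$ is concave in $q_i$, this proves the theorem.

Let $\Gamma$ be the Jacobian of $\sum_s\tb(s)(\nabla_iu_i^s)_{i\in I}$ at $\qb$, with diagonal blocks $\Gamma_{ii}$. For the best-response update, let $P$ be the block diagonal matrix with blocks $(-\Gamma_{ii})^{-1}$. For the equilibrium update, let $P=(-\Gamma)^{-1}$. This inverse exists in case (iii) by assumption, and in case (ii) by the computation below.

Apply the implicit function theorem to the first-order conditions. Since $F$ is continuous, it shows that the fixed point is smooth and that $\partial_sF(\tb,\qb)=P\gamma^s$. Hence
\begin{equation}\label{eq:trace}
\operatorname{tr}J(w,\lambda)=\sum_{i,j\in I}\lambda_iw_j\sum_s\tb(s)\,\nabla_ju_i^s(\qb)\cdot(P\gamma^s)_j.
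\end{equation}
A nilpotent matrix has trace zero.

\emph{Case (i).} By \eqref{eq:fp}, the value $f^s(\qb)$ is the same for all $s\in[\tb]$. Put $\mu^s=\nabla f^s(\qb)-\sum_{s'}\tb(s')\nabla f^{s'}(\qb)$. For $s\in[\tb]$, the gradient $\nabla u_i^s(\qb)$ differs from its $\tb$-average by $b_i(\qb)\mu^s$. In particular $\gamma^s=\mathsf B\mu^s$, where $\mathsf B$ multiplies player $i$'s coordinates by $b_i(\qb)$. Taking $\lambda$ to be the first unit vector $e_1$ in \eqref{eq:trace}, we get
\begin{equation}\label{eq:common}
\operatorname{tr}J(w,e_1)=b_1(\qb)\sum_s\tb(s)\,(\mu^s)^\top WP\mathsf B\mu^s.
\end{equation}
By Theorem \ref{thm:main}, this vanishes for some $w\in[\nu,1]^I$. The matrix $WP\mathsf B$ is block diagonal and positive definite. So $\mu^s=0$, and hence $\gamma^s=0$, for all $s\in[\tb]$.

\emph{Case (ii).} Here $-\Gamma=\operatorname{diag}(\chi)+\beta\one^\top$. The entries $\chi_i>0$ and $\beta_i\ge0$ are the $\tb$-averages of $c_i''-(\pi^s)'$ and of $-(\pi^s)'-\qb_i(\pi^s)''$. This matrix is invertible, and
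\[
\one^\top P\qb=\frac{\sum_i\qb_i/\chi_i}{1+\sum_i\beta_i/\chi_i}>0.
\]
Formula \eqref{eq:common} holds with $b_i=q_i$ and $\mu^s=t_s\one$ for some scalars $t_s$. Theorem \ref{thm:main} with $\W=\{\one\}$ gives $\qb_1(\one^\top P\qb)\sum_s\tb(s)t_s^2=0$. So $\gamma^s=t_s\qb=0$ for all $s\in[\tb]$.

\emph{Case (iii).} Apply Theorem \ref{thm:main} to finitely many singleton speed sets that span $\R^I$. It shows that the bilinear form \eqref{eq:trace} vanishes identically. Adding its coefficients with $i=j$ gives $\sum_s\tb(s)\,\gamma^s\cdot P\gamma^s=0$. The symmetric part of $P$ is positive definite, so $\gamma^s=0$ for all $s\in[\tb]$.
\end{proof}

Best-response strategies need not converge in general games. When convergence is guaranteed, the statement becomes unconditional.

\begin{corollary}\label{cor:conv}
In the setting of Theorem \ref{thm:nash}, suppose that $\EQ(\theta)$ lies in the interior of $Q$ for every $\theta$. For the best-response update, suppose also that $w_i^k\ge\nu>0$ and that each game $u^s$ has a strictly concave $C^1$ potential $\Psi^s$. Then, for almost every initial state, the strategies converge to a complete information equilibrium with probability 1.
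\end{corollary}

\begin{proof}
Only the convergence of the best-response update needs proof. We use the usual potential argument \cite{MS96}. Let $\Psi=\sum_s\tb(s)\Psi^s$ and
\[
\Pi(q)=\sum_i\big[\Psi(h_i(\tb,q_{-i}),q_{-i})-\Psi(q)\big].
\]
The function $\Pi$ is continuous, its terms are nonnegative, and it vanishes only at the maximizer of $\Psi$. Concavity of $\Psi$ and uniform continuity of $\nabla\Psi$ and $h$ give
\[
\Psi(q^{k+1})-\Psi(q^k)\ge\alpha_k\big(\nu\Pi(q^k)-o(1)\big).
\]
Fix $\epsilon>0$. For large $k$, the potential rises by at least a fixed multiple of $\alpha_k$ whenever it is below $\max\Psi-\epsilon$. Its increments tend to zero and $\sum_k\alpha_k=\infty$. Hence $\Psi(q^k)\to\max\Psi$, and $q^k$ converges.
\end{proof}

Some initial states must be excluded, since a process that starts at a fixed point with full support stays there. The following examples show the roles of the stepsizes, of condition \eqref{eq:nil}, and of interiority.

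\begin{example}[Cournot competition]\label{ex:cournot}
This is Example 1 of \cite{WAO20}, on the invariant square $Q=[0,1]^2$. Costs are zero, and total output is $X=q_1+q_2$. The mean price is $2-X$ under $s^*=s_1$ and $4-3X$ under $s_2$. The observed price has Gaussian noise of variance $1/2$.

Put $\vartheta=\theta(s_2)$ and $A(\vartheta)=(2+2\vartheta)/(1+2\vartheta)$. Then $g_i=A/3$ and $h_i=(A-q_{-i})/2$. There are two fixed points. The correct one has $\vartheta=0$ and $q=(\frac23,\frac23)$. The incorrect one has $\vartheta=\frac12$ and $q=(\frac12,\frac12)$. Take any initial state with $X^1\ne1$.

Under the equilibrium update with $a_i^k=1$, the state converges to the incorrect fixed point with positive probability. We prove this in Appendix \ref{apx}. So Theorem \ref{thm:nash}(ii) fails for unit stepsizes.

Now take the best-response update with $a_i^k=1/k$, as in Example 7 of \cite{WAO20}. The game has a strictly concave potential, so the state converges by the proof of Corollary \ref{cor:conv}. The pair $(x,X)$ follows a recursion of the form in Section \ref{sec:model}, with $d=1$, $F=A(\vartheta)-X/2$, and the price in the role of the payoff. At the incorrect fixed point, $J(1,1)=1/4\ne0$. Assumption (B3) holds because $1-3/(2k)\ne0$.

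The variable $x^2$ is a nondegenerate Gaussian, and $X^2$ is a smooth function of it with nonzero derivative. Given $x^2$, the variable $x^3$ is a nondegenerate Gaussian unless $X^2=1$. So $(x^3,X^2)$ has a density, and hence so does $(x^3,X^3)$. By Proposition \ref{prop:escape}, the state converges to the correct fixed point with probability 1. A simulation in \cite{WAO20} appears to settle at the incorrect fixed point under these stepsizes. From any initial state with $X^1\ne1$, such behavior is almost surely transient.
\end{example}

\begin{example}[Nilpotent feedback]
Take two players, $Q_i=[-1,2]$, $S=\{0,1\}$, and
\[
u_i^s(q)=-q_i^2/2+s(q_i-q_{-i}),
\]
with independent standard normal payoff noises. Under both updates, $F_i=\vartheta$, where $\vartheta=\theta(1)$. Every state with $q=(\vartheta,\vartheta)$ is a fixed point, and its feedback matrix is
\[
J(w,\lambda)=\vartheta(1-\vartheta)(\lambda_1-\lambda_2)\begin{pmatrix}w_1&-w_1\\w_2&-w_2\end{pmatrix}.
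\]
For $0<\vartheta<1$, condition \eqref{eq:nil} holds exactly when $w_1=w_2$.

If $a_1^k=a_2^k=1/(k+1)$, then $q_1^k-q_2^k=(q_1^1-q_2^1)/k$. The log-odds are then sums of independent Gaussian variables with summable means and variances, so they have a finite limit. Thus, from every initial state, the limit is almost surely not the true equilibrium $(s^*,s^*)$.

If instead $a_1^k=2a_2^k=1/(k+1)$, then Theorem \ref{thm:main} shows that, from almost every initial state, the limit is almost surely the true equilibrium. In this game, condition \eqref{eq:nil} thus separates almost sure failure from almost sure success. The example also shows that the spanning condition in Theorem \ref{thm:nash}(iii) cannot be dropped.
\end{example}

\begin{example}[A boundary trap]
Take one player, $Q=[0,1]$, $u^s(q)=sq-q^2/2$, $S=\{-1,\frac12\}$ and $s^*=\frac12$, with standard normal noise and $a^k=1/(k+1)$. As long as $\theta^k(-1)\ge1/3$, the best response is $0$ and $q^k=q^1/k$. Along this path, the increments of the log-odds have summable means and variances. By Kolmogorov's inequality, if $\theta^1(-1)$ is close enough to $1$, then $q^k\to0$ with positive probability. The true optimum is $\frac12$.
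\end{example}

\section{Concluding Remarks}

The fixed point conditions \eqref{eq:fp} do not depend on how fast players adjust, but the limits that actually occur do. When strategies lag behind beliefs, the lag generates information, and an interior fixed point is avoided unless its feedback matrix is nilpotent. In broad classes of games, the only interior limits that remain are complete information equilibria.

We do not claim that every fixed point with nilpotent feedback is reached. Whether it is may depend on higher-order terms and on the decay of the stepsizes. Two further questions are the exact time needed to leave a responsive fixed point, and the extension to continuous parameter sets, where it would be interesting to know whether inertia overturns the negative results of \cite{KKY26}.

\begin{thebibliography}{99}
\small
\bibitem{ACP05} G. Alberti, M. Cs\"ornyei and D. Preiss. Structure of null sets in the plane and applications. In \emph{European Congress of Mathematics}, EMS, 2005.
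\bibitem{BBP22} J. Bedrossian, A. Blumenthal and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. \emph{Inventiones Mathematicae}, 227, 2022.
\bibitem{EK88} D. Easley and N. Kiefer. Controlling a stochastic process with unknown parameters. \emph{Econometrica}, 56, 1988.
\bibitem{FLS21} D. Fudenberg, G. Lanzani and P. Strack. Limit points of endogenous misspecified learning. \emph{Econometrica}, 89, 2021.
\bibitem{Fur63} H. Furstenberg. Noncommuting random products. \emph{Transactions of the AMS}, 108, 1963.
\bibitem{GG81} O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. \emph{Journal of Computer and System Sciences}, 22, 1981.
\bibitem{HKZ12} J. M. Harrison, N. B. Keskin and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. \emph{Management Science}, 58, 2012.
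\bibitem{Jin26} D. J. Jin. Singular equilibrium and selection of narratives. arXiv:2610.11615, 2026.
\bibitem{KKY26} T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.
\bibitem{Mar73} G. A. Margulis. Explicit constructions of concentrators. \emph{Problemy Peredachi Informatsii}, 9, 1973.
\bibitem{McL84} A. McLennan. Price dispersion and incomplete learning in the long run. \emph{Journal of Economic Dynamics and Control}, 7, 1984.
\bibitem{MS96} D. Monderer and L. Shapley. Fictitious play property for games with identical interests. \emph{Journal of Economic Theory}, 68, 1996.
\bibitem{Pem90} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18, 1990.
\bibitem{PW88} M. Pinsky and V. Wihstutz. Lyapunov exponents of nilpotent It\^o systems. \emph{Stochastics}, 25, 1988.
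\bibitem{Rot74} M. Rothschild. A two-armed bandit theory of market pricing. \emph{Journal of Economic Theory}, 9, 1974.
\bibitem{SS00} L. Smith and P. S{\o}rensen. Pathological outcomes of observational learning. \emph{Econometrica}, 68, 2000.
\bibitem{Wan21} X. Wang. Fragility of confounded learning. arXiv:2106.07712, 2021.
\bibitem{WAO20} M. Wu, S. Amin and A. Ozdaglar. Multi-agent Bayesian learning with adaptive strategies: Convergence and stability. arXiv:2010.09128, 2020.
\bibitem{WAO21} M. Wu, S. Amin and A. Ozdaglar. Multi-agent Bayesian learning with best response dynamics: Convergence and stability. arXiv:2109.00719, 2021.
\bibitem{WAO22} M. Wu, S. Amin and A. Ozdaglar. Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637, 2022.
\end{thebibliography}

\appendix
\section{Supplementary Proofs}\label{apx}

\begin{proof}[Proof of Lemma \ref{lem:local}]
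By (B1), $D_s$ is nonnegative and $C^2$ on the double of $B$. For a small fixed $t>0$ and all $q\in B$, Taylor's formula gives
\[
0\le D_s(q-t\nabla D_s(q))\le D_s(q)-\tfrac t2|\nabla D_s(q)|^2.
\]
Hence $|\nabla D_s|\le C\sqrt{D_s}$ on $B$, and $\sqrt{D_s}$ is Lipschitz there.

Every real number $\ell$ satisfies $|\ell|\le(2+|\ell|)\,|e^{\ell/2}-1|$. The Cauchy--Schwarz inequality therefore gives $D_s\le\E|\Lambda_s|\le C\sqrt{H_s}$ on $B$.

Now let $s\in S^*(\qb)$. Then $\Lambda_s(\qb,\xi)=0$ almost surely, $D_s(\qb)=0$, and $\E\nabla\Lambda_s(\qb,\xi)=-\nabla D_s(\qb)=0$. For a unit vector $e$, write $Y_t$ and $\Lambda_t$ for $Y_i$ and $\Lambda_s$ evaluated at $\qb+te$. Then
\[
\frac{(u_i^s-u_i^{s^*})(\qb+te)}t=\E\Big[Y_t\big(e^{\Lambda_t/2}+1\big)\cdot\frac{e^{\Lambda_t/2}-1}t\Big].
\]
As $t\to0$, both $Y_t$ and $Y_te^{\Lambda_t/2}$ converge to $Y_0$ almost surely. Their $L^2$ norms also converge to that of $Y_0$, because the second moments of $y_i$ under $s^*$ and $s$ are continuous. So the first factor converges to $2Y_0$ in $L^2$.

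The second factor converges almost surely to $\frac12\nabla\Lambda_s(\qb,\xi)\cdot e$. Its squared $L^2$ norm is $2H_s(\qb+te)/t^2\le D_s(\qb+te)/t^2\le C$. So it converges weakly in $L^2$. The expectation therefore tends to $\E[Y_0\,\nabla\Lambda_s(\qb,\xi)\cdot e]$, which proves the identity.
\end{proof}

\begin{proof}[Proof of the claim on unit stepsizes in Example \ref{ex:cournot}]
This is a local stability argument of the kind used in \cite{SS00}. For $k\ge2$, the log-odds follow
\[
x^{k+1}=x^k+\psi(x^k)\xi^k-\psi(x^k)^2/2,
\]
where $\xi^k$ is standard normal and
\[
\psi(x)=\sqrt2\,\Big(2-\tfrac43A\big(e^x/(1+e^x)\big)\Big)=\frac{x}{\sqrt{18}}+O(|x|^2).
\]
For all real $t$,
\[
|1+t|^{1/2}\le1+\frac t2-\frac{t^2}8+\frac{t^3}{16}+\frac{t^4}2.
\]
For $t\ge-1$ this follows from Taylor's formula. For $t<-1$ the left side is at most $|t|/2$, and the right side exceeds $|t|/2$ by at least $1-|t|+5t^4/16>0$. Therefore
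\[
\E\big|1+\xi/\sqrt{18}\big|^{1/2}\le1-\tfrac1{144}+\tfrac1{216}<1.
\]
It follows that there are $r>0$ and $\beta<1$ with $\E\big[|x^{k+1}|^{1/2}\,\big|\,x^k\big]\le\beta|x^k|^{1/2}$ whenever $|x^k|<r$. So $\beta^{-k}|x^k|^{1/2}$, stopped on leaving $(-r,r)$, is a nonnegative supermartingale. Starting from $|x|<r/4$, the process therefore stays in $(-r,r)$ and converges to $0$ with probability at least $1/2$. Since $X^1\ne1$, the log-odds in step $2$ lie in $(-r/4,r/4)$ with positive probability.
\end{proof}

\end{document}
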